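# Minimum Lateness Scheduling for Position-Based Learning Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the standard model of learning in scheduling, a job of basic length $p_j$ takes time $p_jr^a$ in position $r$, where $a\le 0$. The classical rules for 1) maximum lateness and 2) the number of tardy jobs have been known to fail in this model since 2001. To our knowledge, the complexity of both problems has remained open. We settle both, the first with an exchange argument resembling one used for fatigue-aware recommendation. For every nonincreasing learning curve, we minimize maximum lateness with $O(n^2\log n)$ arithmetic operations, and the same run gives the whole trade-off with total completion time. Arbitrary maximum-cost criteria take $O(n^3)$ operations. In contrast, minimizing the number of tardy jobs is NP-hard for every fixed rational $a<0$. Both problems are strongly NP-hard for every fixed rational $a>0$.

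## 1 Introduction

Workers become faster with practice. Biskup (1999) modeled this by multiplying the length of the $r$-th job on a machine by $r^a$, with $a\le0$. Without learning, two basic due-date criteria have simple solutions: 1) *maximum lateness* is minimized by the earliest-due-date (EDD) order (Jackson 1955), and 2) the *number of tardy jobs* is minimized by the algorithm of Moore (1968). Mosheiov (2001) showed that both methods fail under learning. A short job with a distant due date may be worth running early, because it speeds up everything behind it. The backward rule of Lawler (1973) does not apply either, since it needs the final completion time, which now depends on the order.

A similar structure arises in recommender systems. Cao, Sun, Shen and Ettl (2020) rank items whose attractiveness is an intrinsic relevance times a discount, which depends on the number of similar items already shown. Swapping two items of the same type preserves all other discounts and the product of the two attractiveness values. They deduce that one sorted sequence is optimal for all values of the user's continuation probabilities, so these probabilities need not be known.

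We similarly remove a different unknown, the completion times of the optimal schedule. If due dates are replaced by limits on positions, one sorted schedule minimizes all completion times simultaneously. Its worst job then identifies a limit that can safely be tightened.

We make three contributions. Firstly, we give a polynomial algorithm for maximum lateness, and for any maximum cost, under every nonincreasing curve. Secondly, we show that the at most $\binom n2+1$ schedules it visits contain an optimum for every monotone combination of this cost and the positional completion times. Thirdly, we prove hardness in the remaining cases of the table below.

| Factor $r^a$ | $a<0$ (learning) | $a=0$ (classical) | $a>0$ (aging) |
|---|---|---|---|
| Maximum lateness | $O(n^2\log n)$, Theorem 5.3 | $O(n\log n)$ | strongly NP-hard, Theorem 6.2 |
| Number of tardy jobs | NP-hard, Theorem 6.1 | $O(n\log n)$ | strongly NP-hard, Theorem 6.2 |

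Section 2 discusses earlier work, and Section 3 presents the model and the exchange argument. Sections 4 and 5 treat known and unknown position limits. Section 6 gives the hardness results, and Section 7 works through an example.

## 2 Related Literature

Position-dependent speeds were introduced by Gawiejnowicz (1996) and Biskup (1999). Surveys include Biskup (2008), Janiak, Krysiak and Trela (2011), and Strusevich and Rustogi (2017). Under learning, EDD remains optimal if shorter jobs have earlier due dates (Zhao, Zhang and Tang 2004). For general instances, Wu, Lee and Chen (2007) use branch-and-bound and heuristics. Lee, Wu and Sung (2004) use branch-and-bound for a combination of total completion time and maximum tardiness. We solve both problems in polynomial time, with no condition on the due dates.

The hardness results we know for our two criteria concern other models, mainly ones in which each job has its own curve. Cheng and Wang (2000) prove strong NP-hardness of maximum lateness with job-dependent piecewise linear learning. For tardy jobs with job-dependent curves, Mosheiov and Sidney (2005) solve the case of a common due date, and Lin (2007) proves the general case strongly NP-hard. Our reductions use one fixed curve for all jobs. Bachman and Janiak (2004) prove strong NP-hardness of makespan with release dates under positional learning, a time-reversed relative of Theorem 6.2.

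Our algorithm also draws on work with constant processing times. Placing the longest eligible job last is the rule of Smith (1956) for total completion time under deadlines. Hoogeveen and van de Velde (1995) tighten constraints repeatedly to enumerate the trade-off between total completion time and maximum cost, and bound its size by $\binom n2+1$. Gao and Yuan (2015) study that trade-off with position limits. In those settings the time needed for a set of jobs does not depend on their order. We show that simultaneous optimality can replace this property.

## 3 Problem Formulation

### 3.1 Setting

There are $n$ jobs, numbered so that $0<p_1\le\dots\le p_n$. Job $j$ has due date $d_j$. Position $r$ has a factor $f_r>0$, and we write $F_r=f_1+\dots+f_r$. Except in Theorem 6.2, we assume $f_1\ge\dots\ge f_n$.

A schedule $\pi$ places job $\pi(r)$ in position $r$. Its positional completion times are
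$$
C_0(\pi)=0,\qquad C_r(\pi)=C_{r-1}(\pi)+f_r\,p_{\pi(r)}\bigl(1+\beta C_{r-1}(\pi)\bigr),
$$
where $\beta\ge0$. Biskup's model has $\beta=0$ and $f_r=r^a$. A positive $\beta$ lets jobs deteriorate while they wait, as in the combined models of Lee (2004) and Wang and Cheng (2007). Idle time cannot reduce a completion time, so we omit it.

### 3.2 Scheduler's optimization problem

Each job has a nondecreasing cost function $h_j$. The scheduler solves
$$
\min_\pi\ h_{\max}(\pi),\qquad h_{\max}(\pi)=\max_r h_{\pi(r)}\bigl(C_r(\pi)\bigr).
$$
The choice $h_j(t)=t-d_j$ gives the maximum lateness $L_{\max}$. A job is *tardy* if its lateness is positive.

Running times count arithmetic operations, comparisons and evaluations of the $h_j$, with the factors given as input. For $L_{\max}$ with rational data, the bit complexity is also polynomial. If $\beta=0$ and irrational factors are rounded up to $b$ binary places, they remain nonincreasing. The resulting schedule is then within $2^{1-b}\sum_jp_j$ of the optimal lateness.

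The following lemma is the same-type swap of Cao et al. (2020, proof of Theorem 3.1), applied to every prefix and to positions that need not be adjacent. For $\beta=0$ it is the usual rearrangement step.

**Lemma 3.1.** *Let $s<t$ and $p_{\pi(s)}\ge p_{\pi(t)}$. Swapping the jobs in positions $s$ and $t$ increases none of $C_1,\dots,C_n$.*

**Proof.** Put $z_i=f_ip_{\pi(i)}$. Then $C_r=\sum_{i\le r}z_i$ if $\beta=0$, and
$$
1+\beta C_r=\prod_{i\le r}(1+\beta z_i)\quad\text{if }\beta>0.
$$
Only $z_s$ and $z_t$ change. The value $z_s$ does not increase, which handles $r<t$. The product $z_sz_t$ is unchanged, while $z_s+z_t$ falls by
$$
(f_s-f_t)(p_{\pi(s)}-p_{\pi(t)})\ge0.
$$
Hence $(1+\beta z_s)(1+\beta z_t)$ does not increase either. This handles $r\ge t$. ∎

## 4 Scheduling with Known Position Limits

Suppose that each job $j$ has an integer limit $D_j\le n$. Let $\Pi(D)$ be the set of schedules that put every job $j$ in one of the first $D_j$ positions.

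**Algorithm 1** (sorted schedule $G(D)$)

1. Consider the positions $r=n,n-1,\dots,1$ in turn.
2. Call an unplaced job $j$ *eligible* if $D_j\ge r$. If there is none, report failure.
3. Put the eligible job of largest index in position $r$.

**Lemma 4.1.** *Algorithm 1 succeeds if and only if $\Pi(D)\ne\emptyset$. In that case $G(D)\in\Pi(D)$, and*
$$
C_r(G(D))\le C_r(\sigma)\qquad\text{for all }\sigma\in\Pi(D)\text{ and all }r.
$$

**Proof.** A successful run respects all limits. Conversely, suppose that $\sigma\in\Pi(D)$ agrees with the algorithm after position $r$. Then $\sigma(r)$ is eligible at $r$, so the algorithm selects some job $j\ge\sigma(r)$.

If $j\neq\sigma(r)$, then $j$ occurs before position $r$ in $\sigma$. Swap these two jobs. The result lies in $\Pi(D)$, because $D_j\ge r$ and the other job moves earlier. By Lemma 3.1, no positional completion time increases. Repeating this for $r=n,\dots,1$ turns $\sigma$ into $G(D)$. ∎

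The schedule $G(D)$ depends on neither $f$ nor $\beta$. These parameters affect only which limits should be imposed.

## 5 Scheduling with Unknown Position Limits

We do not know in advance how late in the order each job can be placed. We therefore begin without restrictions and tighten one limit at a time.

### 5.1 Algorithm TIGHTEN

**Algorithm 2** (TIGHTEN)

*Initialization:* set $D_j=n$ for all $j$, and $\pi=(1,\dots,n)$. Repeat the following steps.

1. Record $\pi$. Find a position $r$ that attains $h_{\max}(\pi)$.
2. Set $j=\pi(r)$ and $D_j=r-1$.
3. Find the last position $b<r$ with $D_{\pi(b)}\ge r$. If there is none, stop and return the best recorded schedule.
4. Set $c=j$ and $\pi(r)=\pi(b)$.
5. For $s=r-1,\dots,b+1$: if $\pi(s)<c$, exchange the values of $\pi(s)$ and $c$.
6. Set $\pi(b)=c$.

Steps 3–6 repair the sorted schedule after the limit changes.

### 5.2 Analysis of Algorithm TIGHTEN

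**Lemma 5.1.** *At Step 1 we always have $\pi=G(D)$. The algorithm stops exactly when $\Pi(D)$ becomes empty.*

**Proof.** Initially $\pi=G(D)$. Assume this at the start of an iteration, and compare the runs of Algorithm 1 before and after Step 2. Throughout the proof, $\pi$ denotes the old schedule.

The runs agree after position $r$, since $j$ was not selected there. At position $r$, the new run can select exactly the jobs that precede position $r$ in $\pi$ and have limit at least $r$. If there are none, Lemma 4.1 gives $\Pi(D)=\emptyset$.

Otherwise all these jobs were eligible at position $b$ in the old run. Thus $k=\pi(b)$ is the largest of them, and the new run selects it at $r$. Since $k$ was eligible but not selected at positions $b+1,\dots,r$ in the old run, each of $\pi(b+1),\dots,\pi(r)$ exceeds $k$.

For $s=r-1,\dots,b$, we claim the following invariant just before position $s$ is filled. The new set of unplaced jobs is the old one with $k$ replaced by a job $c$, where $c>k$ and $D_c\ge s$. This holds at $s=r-1$ with $c=j$.

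For $s>b$, the new run selects $\max\{c,\pi(s)\}$. The smaller of the two exceeds $k$ and has limit at least $s$, so it serves as the next $c$. At $s=b$, the old choice was $k$, so the new choice is $c$. The runs agree from then on, and the choices just described are those of Steps 4–6. ∎

**Theorem 5.2.** *TIGHTEN records at most $\binom n2+1$ schedules and uses $O(n^3)$ operations. For every schedule $\sigma$, some recorded schedule $\pi$ satisfies*
$$
h_{\max}(\pi)\le h_{\max}(\sigma)\qquad\text{and}\qquad C_s(\pi)\le C_s(\sigma)\ \text{ for all }s.
$$
*In particular, the returned schedule minimizes $h_{\max}$.*

**Proof.** Before Step 2 we have $D_j\ge r$, so each iteration reduces $\sum_jD_j$ by at least one. This sum starts at $n^2$ and is at least $n(n+1)/2$ while $\Pi(D)\neq\emptyset$. This gives the bound on the number of iterations, each of which takes $O(n)$ operations.

Fix $\sigma$. It belongs to $\Pi(D)$ at the start, and $\Pi(D)$ is empty at the end. Consider the iteration that removes $\sigma$, with recorded schedule $\pi$, position $r$ and job $j$. Before Step 2 we have $\sigma\in\Pi(D)$. Lemmas 4.1 and 5.1 therefore give $C_s(\pi)\le C_s(\sigma)$ for all $s$.

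Since $\sigma$ violates the new limit, it places $j$ in a position $t\ge r$. Hence
$$
h_{\max}(\sigma)\ge h_j(C_t(\sigma))\ge h_j(C_r(\sigma))\ge h_j(C_r(\pi))=h_{\max}(\pi).\qquad\blacksquare
$$

**Theorem 5.3.** *For $\beta=0$ and any nonincreasing factors, $L_{\max}$ can be minimized with $O(n^2\log n)$ operations. All Pareto-optimal value pairs $(L_{\max},\sum_rC_r)$ can be found within the same bound.*

**Proof.** We first count changes to the schedule. Suppose Step 5 makes $t$ exchanges, so that $t+2$ positions change in the iteration. From left to right, these positions initially hold jobs
$$
k<c_t<\dots<c_1<j.
$$
The update is equivalent to swapping $k$ successively with $c_t,\dots,c_1,j$. Each swap exchanges a smaller, earlier job with a larger, later one, and so adds at least one inversion. A permutation has at most $\binom n2$ inversions. Thus there are at most $n(n-1)$ position changes in the entire run.

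Maintain three segment trees over the positions, storing $C_s-d_{\pi(s)}$, $D_{\pi(s)}$ and $\pi(s)$. Replacing the job in position $s$ changes one entry of each tree. It also adds $f_s$ times the change in length to a suffix of the first tree. These updates take $O(\log n)$ operations.

The first tree finds the maximum in Step 1, and the second finds $b$. The third finds the next position to the left whose job is smaller than $c$, so Step 5 can skip all unchanged positions. Each query takes $O(\log n)$ operations.

We maintain $\sum_rC_r=\sum_s(n-s+1)f_sp_{\pi(s)}$ at constant cost per change, and record only the two objective values. By Theorem 5.2, the recorded pairs include every Pareto-optimal pair, and sorting extracts them. Any one of the corresponding schedules can be recovered by rerunning the algorithm to its iteration. ∎

The same run solves several other problems.

**Corollary 5.4.** *Every objective that is nondecreasing in each of $h_{\max},C_1,\dots,C_n$ is minimized by a recorded schedule. If all due dates can be met and $h_j(t)=t-d_j$, the first recorded schedule that meets them minimizes every $C_r$ among all schedules that meet them.*

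**Proof.** The first statement follows from Theorem 5.2. By the proof of that theorem, an iteration with $L_{\max}(\pi)>0$ removes only schedules with positive maximum lateness. When the first feasible schedule is recorded, all feasible schedules therefore still belong to $\Pi(D)$. Apply Lemma 4.1. ∎

**Corollary 5.5.** *With release dates $\rho_j\ge0$ and processing times $p_jg_r$, where $0<g_1\le\dots\le g_n$, the makespan can be minimized with $O(n^2\log n)$ operations.*

**Proof.** The makespan of $\pi$ is $\max_r\bigl(\rho_{\pi(r)}+\sum_{s\ge r}g_sp_{\pi(s)}\bigr)$. This is the maximum lateness of the reversed schedule for $f_r=g_{n+1-r}$ and $d_j=-\rho_j$. ∎

## 6 Hardness of the Remaining Cases

In this section $\beta=0$ and $f_r=r^a$. The exponent is a fixed rational number, and lengths and due dates are integers. Full proofs appear in the Supplementary Material.

**Theorem 6.1.** *For every fixed rational $a<0$, minimizing the number of tardy jobs is NP-hard.*

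**Proof outline.** When lengths are nearly equal, due dates act as position limits. For each number $u_i$ of a Subset Sum instance, three jobs compete for one early and one late position. One choice delays the middle of the schedule by $u_i$ but advances its end by $\varepsilon u_i$. Tight due dates at these two points force an exact sum. □

**Theorem 6.2.** *For every fixed rational $a>0$, deciding whether all due dates can be met is strongly NP-hard. Hence so is minimizing either criterion.*

**Proof outline.** Short jobs fill all positions except pairs $Mk$ and $(M+1)k$. The ratio of the two factors is the same in every pair. A positive combination of the due-date constraints then forces each pair of long jobs to attain a prescribed sum. □

## 7 Numerical Example

Take $f_r=1/r$, $\beta=0$, $p=(12,24,36,48)$ and $d=(60,52,44,36)$. TIGHTEN records the following schedules.

| Schedule | Completion times | $L_{\max}$ | $\sum_r C_r$ | New limit |
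|---|---|---|---|---|
| 1, 2, 3, 4 | 12, 24, 36, 48 | 12 | 120 | $D_4=3$ |
| 1, 2, 4, 3 | 12, 24, 40, 49 | 5 | 125 | $D_3=3$ |
| 1, 3, 4, 2 | 12, 30, 46, 52 | 10 | 140 | $D_4=2$ |
| 1, 4, 3, 2 | 12, 36, 48, 54 | **4** | 150 | $D_3=2$ |
| 3, 4, 1, 2 | 36, 60, 64, 70 | 24 | 230 | $D_4=1$ |
| 4, 3, 1, 2 | 48, 66, 70, 76 | 24 | 260 | $D_2=3$ |
| 4, 3, 2, 1 | 48, 66, 74, 77 | 22 | 265 | $D_3=1$, stop |

The optimum is 4, compared with 12 for shortest-first and 22 for EDD. Lateness rises at the third schedule before reaching its minimum, so the algorithm cannot stop at the first increase. This instance attains the bound of $\binom n2+1$ iterations.

## 8 Conclusion

Maximum lateness is polynomially solvable under every nonincreasing, job-independent learning curve. The reason is that a single sorted schedule is optimal for all prefixes under position limits. For power curves, counting tardy jobs or replacing learning by aging makes the problem NP-hard.

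Two questions remain. Theorem 6.1 does not decide whether the tardy-job problem under learning is strongly NP-hard. It would also be useful to know whether maximum lateness can be minimized in subquadratic time.

## Supplementary Material

### A Rounding

Each reduction constructs real data, a required number of on-time jobs, and a tolerance $\tau\in(0,1)$, with two properties.

- A yes-instance gives a schedule with the required number of on-time jobs.
- A schedule in which that many jobs have lateness at most $\tau$ implies a yes-instance.

Choose an integer $W\ge8F_n/\tau$ within a constant factor of this bound. Replace each $p_j$ by a multiple of $1/W$ within distance $1/W$ of $p_j$. Replace each $d_j$ by such a multiple within distance $1/W$ of $d_j+\tau/2$.

Since $F_n\ge1$, every lateness decreases by an amount in $[\tau/4,3\tau/4]$. The rounded instance is therefore equivalent to the source instance. Multiplying its data by $W$ makes them integers.

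All numbers below are formed from the input and the values $r^a$ by arithmetic, minima and maxima. Every divisor is at least inverse polynomial in $n$. For fixed rational $a$, the required approximations can thus be computed in polynomial time. If the data and $1/\tau$ are polynomially bounded, so are the final integers.

### B Proof of Theorem 6.1

We reduce from Subset Sum with integers $u_1>\dots>u_m\ge2$ and a target $0\le B\le U$, where $U=\sum_{i\le m}u_i$. This problem is NP-complete: the standard reduction from Exact Cover produces distinct numbers, and we may double all the data. Write $u(I)=\sum_{i\in I}u_i$.

**Construction.** Put $u_{m+1}=1$, $N=2m+1$ and $i'=N+1-i$. Define
$$
\eta=\min_{r<N}\frac{f_r-f_{r+1}}{f_r+f_{r+1}}\in(0,1),\qquad
\varepsilon=\frac{\eta}{4U},\qquad \tau=\frac\varepsilon2,
$$
$$
x_1=0,\qquad x_{i+1}=x_i+\frac{2(u_i-u_{i+1})}{f_i+f_{i+1}}\quad(i\le m).
$$
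There are $n=3m+1$ jobs. Each has a *surplus* $q\ge0$ and a *limit*.

| Job | Range | Surplus | Limit |
|---|---|---|---|
| $X_i$ | $i\le m+1$ | $x_i$ | $i'$ |
| $Y_i$ | $i\le m$ | $x_i+u_i/f_i$ | $i$ |
| $Z_i$ | $i\le m$ | $x_i+(1+\varepsilon)u_i/f_{i'}$ | $i'$ |

A job with surplus $q$ and limit $r$ has length $H+q$. Its due date is $HF_r$ plus an *allowance*. Let
$$
A_1=\sum_{i\le m+1}f_ix_i,\qquad A_2=A_1+\sum_{i\le m}f_{i'}x_i.
$$
The allowance of $X_{m+1}$ is $A_1+B$. That of $X_1$ and $Z_1$ is $A_2+U+\varepsilon(U-B)$. Let $Q$ be the maximum of these two allowances and $N$ times the largest surplus. All other jobs have allowance $Q$. Finally, set $H=(Q+1)/f_n$. We ask for $N$ on-time jobs.

A job placed after its limit $r$ finishes no earlier than $HF_r+Hf_n$, so its lateness is at least 1. Since all factors are at most 1, a job with allowance $Q$ is on time whenever it respects its limit.

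**Canonical schedules.** Given $I\subseteq\{1,\dots,m\}$, fill positions $(i,i')$ with $(Y_i,X_i)$ if $i\in I$, and with $(X_i,Z_i)$ otherwise. Put $X_{m+1}$ in position $m+1$ and the unused jobs last. Then
$$
\begin{aligned}
C_{m+1}&=HF_{m+1}+A_1+u(I),\\
C_N&=HF_N+A_2+U+\varepsilon\bigl(U-u(I)\bigr).
\end{aligned}\tag{1}
$$
If $u(I)=B$, the first $N$ jobs are on time.

**Converse.** Suppose that $N$ jobs have lateness at most $\tau$. They respect their limits, so they occupy positions $1,\dots,N$. Let $q_r$ be the surplus in position $r$. Position $N$ holds $X_1$ or $Z_1$, and hence
$$
\sum_{r\le N}f_rq_r\le A_2+U+\varepsilon(U-B)+\tau<A_2+U+\eta.\tag{2}
$$

Give $X_i$ the *price* $u_i$, and give all other jobs price zero. Let $\ell_i(t)=x_it+u_i$. For $i\le m+1$ and $r\in\{i,i'\}$, define
$$
e_r=f_rq_r+(\text{price of the job in position }r)-\ell_i(f_r).
$$
The subtracted terms sum to $A_2+2U+1$, and all prices sum to $U+1$. If $P$ is the total price of the jobs after position $N$, it follows that
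$$
\sum_{r\le N}f_rq_r=A_2+U+P+\sum_{r\le N}e_r.\tag{3}
$$

We now bound $e_r$. The difference
$$
\ell_{k+1}(t)-\ell_k(t)=(u_k-u_{k+1})\left(\frac{2t}{f_k+f_{k+1}}-1\right)
$$
is at least $\eta$ for $t\ge f_k$, and at most $-\eta$ for $t\le f_{k+1}$. Consequently
$$
\ell_k(f_i)\ge\ell_i(f_i)+\eta\quad(k\ne i),\qquad
\ell_k(f_{i'})\ge\ell_i(f_{i'})+\eta\quad(k<i).
$$
For $i\le m$, the limits allow only jobs with subscript $k\le i$ in position $i'$. Moreover, any job with subscript $k$, placed in a position $r$ within its limit, satisfies
$$
f_rq+\text{price}\ge\ell_k(f_r),
$$
because $f$ is decreasing. Thus $e_r\ge0$ always, and $e_r\ge\eta$ if the subscript differs from $i$. If $Z_i$ is in position $i$, then also
$$
e_i\ge u_i(f_i/f_{i'}-1)\ge\eta.
$$

By (2) and (3), none of these misplacements occurs. Every positive price exceeds $\eta$, so $P=0$ and all jobs $X_i$ are among the first $N$. The schedule is therefore canonical for some $I$.

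By (1), the due dates in positions $m+1$ and $N$ give $u(I)\le B+\tau$ and $u(I)\ge B-\frac12$. Hence $u(I)=B$. Section A completes the reduction. ∎

### C Proof of Theorem 6.2

We reduce from Numerical Matching with Target Sums, which is strongly NP-complete (Garey and Johnson 1979, problem SP17). The input consists of positive integers $x_i,y_i,t_i$ for $i\le m$, with
$$
\sum_i(x_i+y_i)=\sum_it_i=:T.
$$
The question is whether the $x$'s can be paired with the $y$'s so that the pair sums are $t_1,\dots,t_m$.

Here $f$ is increasing, $f_1=1$, and $f_{rs}=f_rf_s$.

**Construction.** Let $M=m+2$ and $n=(M+1)m+1$. Call the positions $Mk$ and $(M+1)k$, for $k\le m$, *open*. All other positions are *closed*. The position $c_k=(M+1)k+1$ is closed and precedes $M(k+1)$. Also $c_m=n$. Define
$$
\delta=\min_{r<n}(f_{r+1}-f_r),\qquad K=T+1,\qquad Q=2KF_n,
$$
$$
\Lambda=(Q+1)/\delta,\qquad H=\Lambda F_n+Q+1,\qquad
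B_r=HF_r+\Lambda\sum_{\text{open }s\le r}f_s.
$$

For each closed position $r$, create a *short* job of length $H$. If $r=c_k$, its due date is
$$
B_r+\sum_{l\le k}f_l(f_MK+t_l).
$$
The sum here is at most $Q$. For every other closed position, the due date is $B_r+Q$.

Create $2m$ *long* jobs, each of length $H+\Lambda+q$. The job for $x_i$ has $q=K+x_i/f_M$, and the job for $y_i$ has $q=y_i/f_{M+1}$. Every surplus $q$ lies in $(0,2K)$, and every $x$-surplus exceeds every $y$-surplus by at least 1. All long jobs share the due date of the short job for position $n$.

Finally, put $\mu_k=1/f_k-1/f_{k+1}$ for $k<m$, and $\mu_m=1/f_m$. These numbers are positive and sum to 1. Let $\mu=\min_k\mu_k$ and $\tau=\min\{\delta,\mu\}/4$. We ask for all $n$ jobs to be on time.

**From a matching to a schedule.** Put each short job in its own position. Put the $x$-job and the $y$-job of the pair with sum $t_k$ in positions $Mk$ and $(M+1)k$. Their surpluses contribute exactly $f_k(f_MK+t_k)$ to later completion times. All surpluses together contribute at most $Q$. Every due date is therefore met.

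**Converse.** Suppose that every lateness is at most $\tau$. A short job placed after its own position $r$ finishes no earlier than $HF_r+H$, and is late by at least 1. Thus every short job is at or before its own position. The last job consequently has the due date assigned to position $n$, so $C_n\le B_n+Q+\tau$.

If some short job is strictly earlier than its own position, the sum of the factors assigned to short jobs falls by at least $\delta$. The sum assigned to long jobs rises by the same amount. This gives
$$
C_n\ge B_n+\Lambda\delta=B_n+Q+1,
$$
a contradiction. Hence each short job is in its own position, and the long jobs fill the open positions.

Let $q_r$ be the surplus in open position $r$, and define
$$
\Delta_k=f_Mq_{Mk}+f_{M+1}q_{(M+1)k}-(f_MK+t_k),\qquad
E_k=\sum_{l\le k}f_l\Delta_l,
$$
with $E_0=0$. The lateness in position $c_k$ is $E_k$, so $E_k\le\tau$. Summation by parts gives
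$$
\sum_k\Delta_k=\sum_k\mu_kE_k\le\tau.\tag{4}
$$

The left side is zero if the $x$-jobs occupy all the positions $Mk$. Any other placement can be brought to this form by exchanging misplaced $x$-jobs with misplaced $y$-jobs. Each exchange lowers the left side by at least $f_{M+1}-f_M\ge\delta>\tau$. By (4), no job is misplaced, and both sums in (4) are zero.

Since every $E_l\le\tau$, it follows that $\mu_kE_k\ge-\tau$ for each $k$. Therefore $|E_k|\le\tau/\mu$, and
$$
|\Delta_k|=\frac{|E_k-E_{k-1}|}{f_k}\le\frac{2\tau}{\mu}<1.
$$
But $\Delta_k$ is the integer $x+y-t_k$, where $x$ and $y$ belong to the $k$-th pair. Hence every $\Delta_k$ is zero, and the required matching exists.

For fixed $a$, all the data and $1/\tau$ are bounded by polynomials in $m$ and $T$. Section A therefore yields strong NP-hardness. ∎
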